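# One Scale Family Suffices: A Short Proof of the Nash–Kantian Scaling Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Sloev and Lianos study a Kantian player who faces a Nash player and chooses the common scale on which proportional deviations are measured. Under their regularity assumptions, they obtain a dichotomy for interior stationary outcomes. With strategic substitutes, the Kantian player can come arbitrarily close to the Nash payoff but cannot reach it. With strategic complements, the player can implement the more profitable Stackelberg outcome, except when the two Stackelberg actions coincide and the slope of the reaction curve there is not one. We give a short, self-contained proof. The original argument assembles a scale from smooth steps, bump functions and extensions. We use the inverse of $x\mapsto xe^{t(x-c)^3}$, where $c$ is one of the two target actions and $t$ solves a linear equation. A variant of this formula turns every implementable stationary outcome with unequal actions into a local equilibrium.

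## 1. Introduction

A multiplicative Kantian optimizer tests an action profile against all common proportional changes of the actions (Roemer, 2010). The result of the test depends on the coordinates in which actions are recorded (Sher, 2020; Roemer, 2020). Sloev and Lianos (2026b), henceforth SL, let a Kantian player choose those coordinates before meeting a Nash player. Their main result, Propositions 2 and 3 with the accompanying upper bound and remark, ties the value of this choice to the slope of the opponent's reaction curve.

The result concerns interior solutions of the first-order conditions, under the assumptions recalled in Section 2. If the reaction curve slopes down, the Nash payoff is the unattained supremum of the Kantian player's payoffs. If it slopes up, the Stackelberg outcome pays more than the Nash outcome. It is then implementable provided that its two actions differ or that the slope there equals one.

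Most of SL's proof is spent constructing a scale $x=f(y)$ whose elasticity takes prescribed values at two actions. They place the two preimages far from the origin and join the required slopes by a smooth step. They then correct the integral with a bump function, and extend the result to the origin and to infinity.

This note replaces that construction with the formula

$$f^{-1}(x)=x\,e^{t(x-c)^3}.$$

The Kantian first-order condition is a sum of two terms, each weighted by the elasticity at one of the actions. The formula keeps the weight at $c$ equal to one. At any other positive action, the weight runs through $(0,1]$ as $t$ runs through $[0,\infty)$. So if the actions differ and the two terms have opposite signs, we can shrink the larger term until they cancel.

The model and the dichotomy are due to SL, as are the sign arguments that finish the proof, which we give in condensed form. The first-order condition is written in terms of the inverse scale in Sloev and Lianos (2026c). An earlier explicit construction (Sloev and Lianos, 2026a) supports efficient profiles by shifting each player's origin separately, so it does not provide a common scale that fixes zero. Obtaining monotonicity by integrating a nonnegative polynomial is a familiar device in statistics (Elphinstone, 1983; Murray, Müller and Turlach, 2016). Our contribution is the explicit family of common scales, together with the second-order result of Section 4.3.

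## 2. Model

Player 1 is the Nash player and player 2 is the Kantian player. Actions lie in $[0,\infty)$, and the payoffs $u_1,u_2$ are $C^2$ on $(0,\infty)^2$. All profiles considered are interior. We keep SL's assumptions and their numbering, stating only the parts that are used.

(A1) Concavity. $\partial_1^2u_1<0$.

(A2) Externality. $\partial_1u_2$ is everywhere positive or everywhere negative.

(A3) Best response. For each $x$ in an interval $Y\subseteq(0,\infty)$, player 1 has a unique best response $R(x)>0$, determined by $\partial_1u_1(R(x),x)=0$. By (A1) and the implicit function theorem, $R$ is $C^1$.

For $x\in Y$ write

$$A(x)=\partial_1u_2(R(x),x),\qquad B(x)=\partial_2u_2(R(x),x),\qquad \pi(x)=u_2(R(x),x).$$

The chain rule gives

$$\pi'=AR'+B. \tag{2.1}$$

(A4) Nash point. The equations $\partial_1u_1=\partial_2u_2=0$ have exactly one positive solution $(R(n),n)$, and $n\in Y$.

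(A5) Crossing. The point $n$ is interior to $Y$, and near it $B(x)$ has the sign of $n-x$.

(A6) Stackelberg point. The leader's payoff $\pi$ has a unique maximizer $s\in Y$, and $\pi'(s)=0$.

Player 2's Nash payoff is $u_2^N=\pi(n)$. *Strategic substitutes* means $R'<0$ on $Y$, and *strategic complements* means $R'>0$ on $Y$.

## 3. Nash–Kantian Interaction under a Common Scale

### 3.1. Scales and the Kantian condition

A *scale* is an increasing bijection $f$ of $[0,\infty)$ that is $C^2$ with $f'>0$ on $(0,\infty)$. Write $\varphi=f^{-1}$. The elasticity of $f$ at the action $x=f(y)>0$ is

$$g(x)=\frac{yf'(y)}{f(y)}=\frac{\varphi(x)}{x\varphi'(x)}>0. \tag{3.1}$$

Player 2 announces a scale, and the players then choose actions. At the profile $(x_1,x_2)=(f(y_1),f(y_2))$, player 2 considers the function

$$U(a)=u_2\big(f(ay_1),f(ay_2)\big),\qquad a>0.$$

**Proposition 1 (First-order condition; SL).** *If $x_1=R(x_2)$, then $U'(1)=0$ is equivalent to*

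$$g(x_1)\,x_1A(x_2)+g(x_2)\,x_2B(x_2)=0. \tag{3.2}$$

*Proof.* Apply the chain rule and use $y_if'(y_i)=g(x_i)x_i$. ■

### 3.2. Equilibrium concepts

A profile $(R(x),x)$ with $x\in Y$ is a *stationary outcome* under $f$ if it satisfies (3.2). It is a *local equilibrium* if also $U''(1)<0$. We call $x$, and the corresponding profile, *implementable* if that profile is stationary under some scale. As in SL, implementation does not require the target to be the only stationary outcome under that scale.

## 4. Results: Substitutes and Complements

Both halves of the dichotomy follow from one lemma.

**Lemma 1 (Implementable actions).** *Let $x\in Y$.*

*(i) If $x$ is implementable, then $A(x)B(x)<0$.*

*(ii) If $R(x)=x$, then $x$ is implementable if and only if $A(x)+B(x)=0$. In that case every scale implements it.*

*(iii) If $R(x)\ne x$ and $A(x)B(x)<0$, then $x$ is implemented by a scale that is $C^\infty$ on $[0,\infty)$.*

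*Proof.* Parts (i) and (ii) follow from (3.2), because $g>0$ and $A\neq0$.

For (iii), put $(x_1,x_2)=(R(x),x)$. The numbers $w_1=x_1A(x)$ and $w_2=x_2B(x)$ have opposite signs. Choose $\{i,j\}=\{1,2\}$ with $|w_i|\le|w_j|$, and set

$$\varphi(z)=z\,e^{t(z-c)^3},\qquad c=x_i,\qquad t=\frac{|w_j/w_i|-1}{3x_j(x_j-x_i)^2}\ge0. \tag{4.1}$$

Then $\varphi(0)=0$, $\varphi(z)\ge z$ for $z\ge c$, and

$$\varphi'(z)=\big(1+3tz(z-c)^2\big)e^{t(z-c)^3}>0\qquad(z\ge0).$$

So $f=\varphi^{-1}$ is a scale and is $C^\infty$ on $[0,\infty)$. By (3.1),

$$g(z)=\frac1{1+3tz(z-c)^2}.$$

Thus $g(x_i)=1$ and $g(x_j)=|w_i/w_j|$, and the two terms of (3.2) cancel. ■

### 4.1. Strategic substitutes

**Proposition 2 (The Nash payoff is an unattained supremum).** *Assume (A1)–(A5) and $R'<0$ on $Y$. Under every scale, every stationary outcome pays player 2 strictly less than $u_2^N$. For every $\varepsilon>0$, some $C^\infty$ scale has a stationary outcome that pays player 2 more than $u_2^N-\varepsilon$.*

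*Proof.* By (A4), $n$ is the only zero of $B$. By (A5) and continuity, $B(x)$ therefore has the sign of $n-x$ on all of $Y$. Since $A$ has constant sign, the set $S=\{x\in Y:A(x)B(x)<0\}$ is one of the two intervals that make up $Y\setminus\{n\}$.

On $S$, the product $AR'$ has the same sign as $B$, so by (2.1) $\pi'(x)$ has the sign of $n-x$. Hence $\pi<\pi(n)$ on $S$. By Lemma 1(i), this proves the first claim.

The decreasing function $R$ has at most one fixed point, and Lemma 1(iii) implements every other point of $S$. Letting such points tend to $n$ proves the second claim. ■

**Example 1 (Cournot).** Take $u_i=x_i(10-x_1-x_2)$, as in SL. For $0<x_2<n=10/3$ and $x_1=R(x_2)=5-x_2/2$, we have $A=-x_2$ and $B=x_1-x_2>0$. Formula (4.1) gives

$$c=x_2,\qquad t=\frac{x_2}{3x_1(x_1-x_2)^3}.$$

Player 2 earns $x_2(5-x_2/2)$, which increases to $u_2^N=100/9$ as $x_2\uparrow10/3$.

### 4.2. Strategic complements

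**Proposition 3 (Implementation of the Stackelberg outcome).** *Assume (A1)–(A6) and $R'>0$ on $Y$. Then $\pi(s)>u_2^N$. The Stackelberg outcome $(R(s),s)$ is implementable if and only if $R(s)\ne s$ or $R'(s)=1$, and a $C^\infty$ scale then suffices.*

*Proof.* Since $\pi'(n)=A(n)R'(n)\ne0$, the interior point $n$ does not maximize $\pi$. Hence $\pi(s)>\pi(n)$.

At $s$, (2.1) and (A6) give $B=-AR'$. At that point, therefore,

$$AB=-A^2R'<0,\qquad A+B=A(1-R').$$

Apply Lemma 1(iii) if $R(s)\ne s$, and Lemma 1(ii) if $R(s)=s$. ■

This completes the proof of the dichotomy.

*Remark.* SL record the exception for $R(s)=s$ in the remark after their Proposition 3. It does occur under their assumptions. For

$$u_1=x_1(2-x_1+x_2),\qquad u_2=x_2(1+x_1-x_2),$$

we have $R(x)=1+x/2$, $B(x)=2-3x/2$ and $\pi(x)=2x-x^2/2$ on $Y=(0,\infty)$. So $n=4/3$ and $s=R(s)=2$, while $R'(s)=1/2$. No scale implements this Stackelberg outcome.

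**Example 2 (Bertrand).** Take $u_i=x_i(10-x_i+x_j/2)$, again as in SL. Here $R(x)=5+x/4$, the Stackelberg prices are $(95/14,\,50/7)$, and $|w_1/w_2|=19/5$. Formula (4.1) gives

$$f^{-1}(z)=z\exp\!\Big(\tfrac{38416}{35625}\big(z-\tfrac{50}{7}\big)^3\Big).$$

Player 2 earns $625/14$, which exceeds $u_2^N=400/9$.

### 4.3. Beyond stationarity: the second-order condition

SL's interpolation lemma also makes $f''$ vanish at the two preimages, which they use to check $U''(1)<0$ in the two examples. The dichotomy does not need this control of curvature. We can nevertheless recover it by allowing a more general square in the derivative of the exponent in (4.1).

Put $v(x)=xg(x)=\varphi(x)/\varphi'(x)$. Differentiating $v(f(y))=yf'(y)$ and multiplying by $y$ gives

$$y^2f''(y)=v(x)\big(v'(x)-1\big),\qquad x=f(y). \tag{4.2}$$

**Lemma 2 (Prescribed elasticity and curvature).** *Let $x_1\ne x_2$ be positive, let $g_1,g_2>0$, and let $m_1,m_2\in\mathbb R$. Some scale satisfies $g(x_i)=g_i$ and $v'(x_i)=m_i$ for $i=1,2$.*

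*Proof.* Fix $0<k<\min(1/g_1,1/g_2)$. For any real polynomial $P$, the function

$$\varphi(z)=z^k\exp\int_0^zP(r)^2\,dr$$

is continuous, vanishes at $0$ and is at least $z^k$. On $(0,\infty)$ it is smooth, with $\varphi'/\varphi=k/z+P^2>0$. It is thus the inverse of a scale for which $1/v=k/z+P^2$. The required conditions become

$$P(x_i)^2=\frac{1/g_i-k}{x_i},\qquad 2P(x_i)P'(x_i)=\frac{k-m_i/g_i^2}{x_i^2}.$$

Solve the first equation for $P(x_i)>0$ and then the second for $P'(x_i)$. Take $P$ to be the polynomial of degree at most three with these two values and two slopes. ■

By (4.2), the case $m_1=m_2=1$ is the full statement of SL's Lemma 1. Leaving $m_1$ free removes the need to check examples separately.

**Proposition 4 (Local equilibria with unequal actions).** *Assume (A1)–(A3). If $x$ is implementable and $R(x)\ne x$, then $(R(x),x)$ is a local equilibrium under some scale.*

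*Proof.* Put $(x_1,x_2)=(R(x),x)$. Choose positive values $g_1,g_2$ for $g(x_1),g(x_2)$ that satisfy (3.2), and let $q_i=g_ix_i$. Use Lemma 2 with $m_2=1$ and $m_1$ still to be chosen. Then $U'(1)=0$, and the chain rule with (4.2) gives

$$U''(1)=\sum_{i,j=1}^2q_iq_j\,\partial_i\partial_ju_2(x_1,x_2)+A(x)\,q_1(m_1-1).$$

The sum does not depend on $m_1$, and $A(x)q_1\ne0$. So some $m_1$ makes $U''(1)<0$. ■

The target profiles in Examples 1 and 2 have unequal actions. Proposition 4 therefore includes SL's conclusion that they are local equilibria under suitable scales.

## 5. Discussion

Two choices make the proof short. The first is to specify $f^{-1}$. The data are given at actions, so a formula for $f^{-1}$ determines the preimages automatically and leaves no integral constraint to meet. The second is to prescribe only the ratio of the two elasticities, since (3.2) depends on the scale only through that ratio. One parameter then suffices, and one formula covers the whole half-line.

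The dichotomy can also be read in terms of conjectural variations. Under a common scale, player 2 acts at the margin as if player 1 responded with slope $v(x_1)/v(x_2)$. This slope can be any positive number when the actions differ, and it equals one when they coincide. A Stackelberg leader uses the true slope $R'$, so a scale can imitate leadership only where $R'>0$. The link between leadership and correct conjectures is well known; see, for example, Julien, Musy and Saidi (2011).

We make no claim that $a=1$ maximizes $U$ globally, and neither does SL's dichotomy. Their separate result on player-specific scales is not treated here.

## 6. Conclusion

Under (A1)–(A3), every interior stationary outcome that some common scale implements is already implemented by the inverse of $xe^{t(x-c)^3}$, for suitable $c>0$ and $t\ge0$. With this family in hand, SL's dichotomy and its exception for equal actions follow from the signs in $\pi'=AR'+B$.
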